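# A Few Bits Without Dice: Kolmogorov Capacity at Low Signal to Noise Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandlimited signals of energy at most $E$ are observed over a finite window, under a perturbation of norm at most $\epsilon$. We ask for the least ratio $S_M=E/\epsilon^2$ at which $M$ of them can be told apart. Let $\lambda_i$ be the prolate spheroidal eigenvalues and $N_0$ the time-bandwidth product. For even $M$ we prove that $S_M=\frac2M\sum_{i<M}1/\lambda_i$ whenever this expression is at most $2/\lambda_1$. The result holds for every ellipsoid, and for $E/\epsilon^2\le2$ it gives the largest number of distinguishable signals to within one. When the expression is at least $2+2/M^2$, and $M\le(2-\gamma)N_0$ for a fixed $\gamma>0$, we prove that $S_M-2\sim\sum_{i=1}^M(1-\lambda_i)(1-\lambda_{M+1-i})$ as $N_0\to\infty$. An explicit code attains this asymptotic value. Up to polynomial factors, its excess over $2$ is the square of that of the biorthogonal code.

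## I. Introduction

In the nineteen-fifties Kolmogorov proposed to measure information without probability, by counting the elements of a set that remain distinguishable at a given resolution [1]. Lim and Franceschetti [2] applied this idea to bandlimited signals of finite energy. They bounded the $2\epsilon$-capacity per unit time, and showed that at high signal to noise ratio it has the same form as Shannon's capacity.

Their signal space is an ellipsoid. About $N_0$ of its axes are nearly equal, and most of these agree to exponential accuracy, so their rate bounds are those of a ball. This paper looks at a regime in which the small differences between the axes decide the answer. Our question is: *how much energy does it take to send a given number of messages, when that number is at most about twice the number of degrees of freedom?*

### A. Packing a ball

For a ball the answer is due to Rankin [3]. Suppose that $M$ points at mutual distance at least $2$ must lie in a ball of $\mathbb R^n$. The least squared radius is $2(M-1)/M$ for $M\le n+1$, attained by the regular simplex. It is $2$ for $n+2\le M\le2n$, attained by subsets of the biorthogonal code $\{\pm\sqrt2e_i\}$. Thus, when the squared radius reaches $2$, the number of messages jumps from $n+1$ to $2n$. Kuperberg [4] classified the optimal arrangements at the jump.

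### B. Packing an ellipsoid

Packing an ellipsoid is the problem of signal design for a linear channel under an energy constraint on each codeword. Root [5] estimated the corresponding capacity, and Honig, Steiglitz and Norman [6] searched numerically for good codes. We know of no earlier sharp extension of Rankin's results to ellipsoids.

We show that his first result has an exact extension for even $M$. His second result changes more substantially. For bandlimited signals the jump opens into a continuous curve, and the biorthogonal code is no longer optimal along it.

Section II describes the results. Section III sets up the model and explains the method, and Section IV gives applications. Section V contains the formal statements and their proofs. The appendices compare the results with earlier bounds and derive an eigenvalue estimate.

## II. Description of the results

Signals have spectrum in $[-\Omega,\Omega]$ and energy at most $E$ on the real line. Distances are measured in $L^2[-T/2,T/2]$. Put
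$$N_0=\Omega T/\pi,\qquad S=E/\epsilon^2.$$
Let $M_{2\epsilon}$ be the largest number of signals at mutual distance at least $2\epsilon$, and let $C_{2\epsilon}=\log_2M_{2\epsilon}$. Let $S_M$ be the infimum of the ratios $S$ for which $M_{2\epsilon}\ge M$. The answer involves two quantities:
$$A_M=\frac2M\sum_{i=1}^{M-1}\frac1{\lambda_i},\qquad \Sigma_M=\sum_{i=1}^{M}(1-\lambda_i)(1-\lambda_{M+1-i}).$$

### A. Below the threshold

For every $T$ and $\Omega$,
$$S_M=A_M\qquad\text{if $M$ is even and }A_M\le2/\lambda_1. \tag{1}$$
A suitably rotated regular simplex is optimal. For odd $M$ in the same range, $A_M$ is still a lower bound.

Suppose that $S<2/\lambda_1$, which includes every $S\le2$, and let $M^*$ be the largest $M$ with $A_M\le S$. Then
$$2\lfloor M^*/2\rfloor\le M_{2\epsilon}\le M^*. \tag{2}$$
In particular, the number of whole bits that can be sent is exactly $\lfloor\log_2M^*\rfloor$.

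### B. Above the threshold

The quantity $A_M$ crosses $2$ at $M\sim N_0$. Fix $\gamma>0$. If $A_M\ge2+2/M^2$ and $M\le(2-\gamma)N_0$, then
$$S_M=2+(1+o(1))\,\Sigma_M\qquad\text{as }N_0\to\infty. \tag{3}$$
At most one value of $M$ satisfies $2<A_M<2+2/M^2$, so this regime begins where the previous one ends.

In the range of (3), $\Sigma_M$ has order $\sqrt{N_0}\,(1-\lambda_{\lceil M/2\rceil})^2$. The biorthogonal code needs an excess of order $(1-\lambda_{\lceil M/2\rceil})/N_0$, which is exponentially larger. The better code bends the antipodal pair on axis $i$ toward axis $M+1-i$, and then moves the whole arrangement off the origin.

Define a decreasing function $\phi:[0,1]\to[0,\pi]$ by
$$\kappa(b)=\int_0^b\sqrt{\frac{b^2-x^2}{1-x^2}}\,dx,\qquad \phi(\kappa(b))=\pi\int_b^1\sqrt{\frac{x^2-b^2}{1-x^2}}\,dx,\qquad0\le b\le1.$$
Let $R(\beta)=1$ for $\beta\ge2\phi(1/2)\approx2.2$. For smaller $\beta\ge0$, let $R(\beta)\in(1,2]$ solve $2\phi(R/2)=\beta$. At $S=2+e^{-\beta N_0}$, with $\beta>0$ fixed,
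$$C_{2\epsilon}=\log_2N_0+\log_2R(\beta)+o(1)\quad\text{bits}. \tag{4}$$

### C. Summary

| | Ball in $\mathbb R^n$ | Bandlimited signals |
|---|---|---|
| First regime | $S_M=2(M-1)/M$ | $S_M=A_M$, under the conditions of (1) |
| Second regime | $S_M=2$ | $S_M-2\sim\Sigma_M$, under the conditions of (3) |
| Code in the second regime | biorthogonal | bent and translated pairs |
| Number of messages near $S=2$ | jumps from $n+1$ to $2n$ | follows $R(\beta)N_0$ |

All these results concern zero rate. They do not determine the capacity per unit time at a fixed $S>2$.

## III. The signals' space

### A. Prolate spheroidal functions

The functions $\psi_i$ and eigenvalues $1>\lambda_1>\lambda_2>\dots>0$ have the following properties. The first three are classical [7].

*Property 1.* The $\psi_i$ are an orthonormal basis of the bandlimited functions on the line. On the window they are orthogonal, with squared norms $\lambda_i$.

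*Property 2.* $\sum_i\lambda_i=N_0$.

*Property 3.* Rescale the window to $[-1,1]$ and put $\nu=\pi N_0/2$. Then $\psi_i$ is entire, is even or odd, has $i-1$ zeros in $(-1,1)$, and solves
$$((1-x^2)\psi')'+(\chi_i-\nu^2x^2)\psi=0$$
for a real $\chi_i$.

*Property 4.* Uniformly for $i/N_0$ in a compact subset of $(0,1)$,
$$\ln(1-\lambda_i)=-N_0\,\phi(i/N_0)+O(1).$$
On $(0,1)$ the function $\phi$ is smooth, with $\phi'<0$ and $\phi''>0$.

Asymptotics of this kind go back to Slepian [8]; see also [9]. Appendix B proves the form that we need.

### B. Codes

Take $\epsilon$ as the unit of length. By Property 1 the signal space is isometric to
$$\mathcal E_S=\Big\{x\in\ell^2:\ \sum_i x(i)^2/\lambda_i\le S\Big\}.$$
We call the sum the *energy* of $x$. A *code at level $S$* is a subset of $\mathcal E_S$ with mutual distances at least $2$.

These definitions make sense for any sequence $1>\lambda_1\ge\lambda_2\ge\dots>0$ tending to zero. We then speak of an *arbitrary ellipsoid*. The condition $\lambda_1<1$ is a normalization. Throughout, $M\ge2$ and
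$$D_i=1/\lambda_i-1.$$

We use two matrix facts. By *Ky Fan's inequality* [10], the trace of a quadratic form on a $k$-dimensional subspace is at least the sum of its $k$ smallest eigenvalues. By *Horn's theorem* [11], a real symmetric matrix with given spectrum and diagonal exists if the two lists have equal sums and, for every $k$, the $k$ largest diagonal entries sum to at most the $k$ largest eigenvalues.

### C. Technical approach

Rankin's simplex bound averages the codewords with equal weights. We choose weights that depend on both the code and the ellipsoid, and estimate the average by a discrete form of Kato's inequality [12].

Below the threshold this gives the lower bound in (1). Above it, the same average is a very short vector whose inner products with the codewords control their energy outside the window. Removing nearly dependent codewords one at a time then produces orthogonal components of this vector. Their squared lengths add up to at least $(1-o(1))\Sigma_M$.

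## IV. Applications

Let a compact linear channel between real Hilbert spaces have singular values $s_1\ge s_2\ge\cdots$. By Theorem 1 below, for even $M$ the least energy per codeword that keeps $M$ outputs $2\epsilon$ apart is
$$\frac{2\epsilon^2}M\sum_{i<M}s_i^{-2},$$
provided that this is at most $2\epsilon^2/s_1^2$. This solves the design problem of [6] in that range.

Lim and Franceschetti suggest looking for deterministic analogues of waterfilling. In the range above, the optimal code that we construct inverts the channel instead. Averaged over the codewords, it spends energy $2\epsilon^2/(Ms_i^2)$ on mode $i<M$, so the weaker modes receive more.

## V. Statements and proofs

We begin with five lemmas. The first four hold for an arbitrary ellipsoid. The reduction of dimension in Lemma 1 also appears in [6].

**Lemma 1.** *If $S>S_M$, there is a code of $M$ affinely independent points at level $S$ in the span $\mathbb R^{M-1}$ of the first $M-1$ axes.*

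*Proof.* Take a code at a level $S'<S$. Project it orthogonally onto an $(M-1)$-dimensional subspace containing all differences of codewords. Distances do not change.

The projection of $\mathcal E_{S'}$ is an ellipsoid whose squared semi-axes are $S'$ times the eigenvalues of a compression of $\operatorname{diag}(\lambda_i)$. By the minimax principle these eigenvalues are at most $\lambda_1,\dots,\lambda_{M-1}$, respectively. So a congruent copy of the code lies in $\mathcal E_{S'}\cap\mathbb R^{M-1}$. Dilate it slightly, and perturb it into general position. ∎

**Lemma 2.** *Let $Q$ be positive definite on $\mathbb R^{M-1}$, with trace $\tau$. Let $x_1,\dots,x_M$ be affinely independent points at mutual distance at least $2$, with $|x_j|^2+x_j^TQx_j\le2+\eta$. Put $d_j=2+\eta-|x_j|^2$. Then there are a vector $c$ and a number $\bar d>0$ such that*
$$|c|^2+(1-1/\tau)\,\bar d\le\eta, \tag{5}$$
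$$\langle c,x_j\rangle\le\eta-d_j/2+\sqrt{d_j\bar d}\,/\tau\qquad\text{for all }j. \tag{6}$$

*Proof.* We have $d_j\ge x_j^TQx_j$. Define
$$B_{jk}=2-\tfrac12|x_j-x_k|^2=\langle x_j,x_k\rangle-\eta+\tfrac12(d_j+d_k). \tag{7}$$
Then $B_{jk}\le0$ for $j\ne k$.

Let $x_k^*$ be the gradient of the $k$th barycentric coordinate of the simplex. These vectors are nonzero, and satisfy $\sum_kx_k^*=0$ and $\sum_kx_k^*x_k^T=I$. Put
$$w_k=Q^{1/2}x_k^*,\quad s_k=|w_k|,\quad\sigma=\sum_ks_k,\quad c=\frac1\sigma\sum_ks_kx_k,\quad\bar d=\frac1\sigma\sum_ks_kd_k.$$
By the Cauchy–Schwarz inequality,
$$\tau=\sum_k\langle Q^{1/2}x_k,w_k\rangle\le\sum_ks_k\sqrt{d_k}\le\sigma\sqrt{\bar d}. \tag{8}$$
In particular $\bar d>0$.

We have $\langle w_k,w_j/s_j\rangle\le s_k$, with equality for $k=j$. The signs of the $B_{jk}$ therefore give
$$\sum_kB_{jk}s_k\le\Big\langle\sum_kB_{jk}w_k,\frac{w_j}{s_j}\Big\rangle=\Big\langle Q^{1/2}x_j+\frac12\sum_kd_kw_k,\frac{w_j}{s_j}\Big\rangle. \tag{9}$$
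The left side equals $\sigma\big(\langle c,x_j\rangle-\eta+(d_j+\bar d)/2\big)$. The right side is at most $\sqrt{d_j}+\sigma\bar d/2$. Dividing by $\sigma$ and using (8) gives (6).

Now multiply (9) by $s_j$ and sum over $j$. Since $\sum_jw_j=0$, the result is
$$\sigma^2(|c|^2-\eta+\bar d)\le\tau.$$
By (8), $\tau/\sigma^2\le\bar d/\tau$, and (5) follows. ∎

The next lemma orients the simplex. When a Hadamard matrix of order $M$ exists, its normalized columns can serve as eigenvectors, as in [13]. The proof below needs no such matrix.

**Lemma 3.** *Let $q_1\le\dots\le q_{M-1}$ and $\Delta=q_{M-1}-q_1$. There is a real symmetric $M\times M$ matrix $W$ with $W\mathbf 1=0$ and eigenvalues $q_i$ on $\mathbf 1^\perp$, whose diagonal entries are within $\Delta/M$ of $\frac1M\sum_iq_i$. If $M$ is even, the diagonal can be made constant.*

*Proof.* Use the real Fourier basis of $\mathbf 1^\perp$ as eigenvectors. Give the cosine and sine of frequency $l$ the eigenvalues $q_{2l-1}$ and $q_{2l}$. If $M$ is even, give $q_{M-1}$ to the alternating vector. The $j$th diagonal entry differs from the mean by
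$$\frac1M\sum_l(q_{2l-1}-q_{2l})\cos(4\pi lj/M).$$
This is at most $\Delta/M$ in absolute value, which proves the first claim and settles $M=2$.

Let $M=2m\ge4$. Set aside $m$ of the eigenvalues, including $q_1$ and $q_{M-1}$, and call them $h_1\ge\dots\ge h_m$. Apply the first claim to the other $m-1$. This gives an $m\times m$ matrix $F$ with $F\mathbf 1=0$ and diagonal entries $\frac1m\operatorname{tr}F+\delta_j$, where $|\delta_j|\le\Delta/m$ and $\sum_j\delta_j=0$.

Any $k$ of the numbers $-\delta_j$ sum to at most $\min(k,m-k)\Delta/m$. On the other hand,
$$\sum_{i\le k}h_i-\frac km\sum_ih_i=\frac1m\sum_{i\le k<j}(h_i-h_j)\ge\min(k,m-k)\frac\Delta m.$$
Indeed, each gap $h_t-h_{t+1}$ is counted $\min(t,k)(m-\max(t,k))\ge\min(k,m-k)$ times.

By Horn's theorem there is a symmetric $H$ with eigenvalues $h_i$ and diagonal entries $\frac1m\sum_ih_i-\delta_j$. Take
$$W=\frac12\begin{pmatrix}F+H&F-H\\F-H&F+H\end{pmatrix}.$$
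This matrix is orthogonally similar to $F\oplus H$, annihilates $\mathbf 1$, and has constant diagonal. ∎

**Lemma 4.** *Let $M$ exceed an absolute constant, and let $A_M\ge2+2/M^2$. Suppose that $2+\eta>S_M$, $\eta\le M^{-20}$ and $0<\theta\le M^{-4}$. Then $\eta>0$, and*
$$\eta\ge\big(2-O(1/M)\big)\sum_{k=1}^M\min(D_k,\theta)\,g_k,$$
*where the implied constant is absolute and*
$$g_k=\big(\min(D_{M+1-k},M^{-4})-\theta-M^9\sqrt\eta\,\big)_+.$$

*Proof.* *Step 1: an obtuse system.* Take a code at level $2+\eta$ from Lemma 1, and apply Lemma 2 with $Q=\operatorname{diag}(D_1,\dots,D_{M-1})$. Here
$$\tau=1+\tfrac M2(A_M-2)\ge1+1/M.$$
So (5) gives $\eta>0$, $|c|^2\le\eta$ and $\bar d\le(M+1)\eta$. Inserting $\sqrt{d_j\bar d}\le d_j/(2M)+M\bar d/2$ in (6), we get
$$-\langle c,x_j\rangle\ge\tfrac12(1-1/M)\,d_j-M^2\eta. \tag{10}$$
In particular $d_j=O(\sqrt\eta)$.

Choose $f_1,\dots,f_M\in\mathbb R^M$ with Gram matrix $\eta\big((M^6+M)I-\mathbf 1\mathbf 1^T\big)$. In $\mathbb R^{M-1}\oplus\mathbb R^M$ put
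$$y_j=(x_j,f_j),\qquad v=\frac M{M-1}\Big(-c,\ 2M^{-4}\sum_if_i\Big),\qquad\bar Q=\min(Q,M^{-4})\oplus M^{-4}I,$$
where the minimum is applied to each eigenvalue. We have $\langle\sum_if_i,f_j\rangle=M^6\eta$ and $|f_j|^2\le2M^6\eta$. Hence (7) and (10) give
$$\langle y_i,y_j\rangle\le0\ \ (i\ne j),\qquad|y_j|^2=2+O(M^{-10}),\qquad|v|^2\le(1+O(1/M))\,\eta, \tag{11}$$
$$2\langle v,y_j\rangle\ge d_j+2M^2\eta\ge y_j^T\bar Qy_j>0. \tag{12}$$

Two standard consequences follow. First, the $y_j$ are linearly independent. A dependence would equate two nonnegative combinations with disjoint supports. By (11) both would vanish, and by (12) so would their coefficients.

Second, for any subset of the $y_j$, each vector $y_j^*$ of the dual basis of its span is a nonnegative combination of that subset. To see this, write $y_j^*=z_+-z_-$ according to the signs of the coefficients. Then $0\le\langle y_j^*,z_-\rangle\le-|z_-|^2$, so $z_-=0$.

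Split $\bar Q=Q'+Q''$, where $Q'=\min(\bar Q,\theta)$. Write $p(y)=y^TQ'y$, and let $\|y\|=(y^TQ''y)^{1/2}$, which is a seminorm. By (11), (12) and the inequality of arithmetic and geometric means,
$$\langle v,y_j\rangle\ge\sqrt{p(y_j)}\,\|y_j\|,\qquad\|y_j\|\le2\eta^{1/4}. \tag{13}$$
Put $\Xi=2M^3\eta^{1/4}$. Any combination of the $y_j$ with coefficients at most $M^2$ in absolute value has seminorm at most $\Xi$.

*Step 2: removing points.* Start with all $M$ points. In the current set, call $y_j$ *heavy* if its dual vector has $|y_j^*|\ge M^2$. Remove a heavy point with the least value of $p$, and record the unit vector $u=y_j^*/|y_j^*|$. Repeat until no heavy point remains.

Let $u_1,\dots,u_r$ be the recorded vectors, and $p_1,\dots,p_r$ the values of $p$ at the removed points. Each $u_k$ is orthogonal to the span that remains, so the $u_k$ are orthonormal. A removal replaces the other dual vectors by their projections on that span. Thus no point becomes heavy, and $p_1\le\dots\le p_r$.

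At the $k$th removal write $u_k=\sum_ia_iy_i$ over the current set. Then $0\le a_i=\langle u_k,y_i^*\rangle\le|y_i^*|$. The points that are not heavy contribute seminorm at most $\Xi$ to this sum. So (13) gives
$$\langle v,u_k\rangle\ge\sqrt{p_k}\sum_{i\text{ heavy}}a_i\|y_i\|\ge\sqrt{p_k}\,(\|u_k\|-\Xi)_+.$$
With $z_k=(\|u_k\|-\Xi)_+^2$, Bessel's inequality yields
$$|v|^2\ge\sum_{k\le r}p_kz_k. \tag{14}$$

*Step 3: partial sums of the $p_k$.* Let $y_j$ be removed at step $k$, and let $y_{j'}$ have been removed earlier. In the expansion of $u_k$ we have $a_j=|y_j^*|\ge M^2$. By (11),
$$-|y_{j'}|\le\langle u_k,y_{j'}\rangle\le M^2\langle y_j,y_{j'}\rangle\le0.$$
The removed points therefore have mutual inner products $O(M^{-2})$. The Gram matrix of any $k$ of them has all eigenvalues at least $2-O(1/M)$. Equivalently, the sum of their matrices $yy^T$ dominates $2-O(1/M)$ times the projection on their span. By Ky Fan's inequality,
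$$\sum_{l\le k}p_l\ge\big(2-O(1/M)\big)\sum_{l\le k}\min(D_l,\theta),\qquad k\le r. \tag{15}$$

*Step 4: tail sums of the $z_k$.* Let $1\le k\le r+1$. After $k-1$ removals the span has dimension $M+1-k$. It is the orthogonal sum of the lines through $u_k,\dots,u_r$ and the final span.

A unit vector in the final span has coefficients below $M^2$ in absolute value, so the trace of $Q''$ there is at most $M\Xi^2$. Also $z_l\ge(1-1/M)\|u_l\|^2-M\Xi^2$. Ky Fan's inequality now gives
$$\sum_{l=k}^rz_l\ge(1-1/M)\sum_{i\le M+1-k}\big(\min(D_i,M^{-4})-\theta\big)_+-2M^2\Xi^2.$$
The left side is nonnegative, and $2M^2\Xi^2=8M^8\sqrt\eta\le(1-1/M)M^9\sqrt\eta$. Hence
$$\sum_{l=k}^rz_l\ge(1-1/M)\sum_{l=k}^Mg_l. \tag{16}$$
Taking $k=r+1$ shows that $g_l=0$ for $l>r$.

Since $p_k$ is nondecreasing, summation by parts and (16) give $\sum_{k\le r}p_kz_k\ge(1-1/M)\sum_{k\le r}p_kg_k$. Since $g_k$ is nonincreasing, summation by parts and (15) give
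$$\sum_{k\le r}p_kg_k\ge\big(2-O(1/M)\big)\sum_{k\le M}\min(D_k,\theta)\,g_k.$$
The lemma follows from (14) and (11). ∎

**Lemma 5.** *For bandlimited signals, let $\rho=(M+1)/(2N_0)$ stay in a compact subset of $(0,1)$ as $N_0\to\infty$. Then*
$$\Sigma_M\asymp\sqrt{N_0}\,e^{-2N_0\phi(\rho)}.$$
*The terms with $N_0^{1/4}\le|i-\rho N_0|\le N_0^{2/3}$ make up a fraction $1-o(1)$ of $\Sigma_M$.*

*Proof.* Extend $\phi$ by zero beyond $1$. It remains continuous and convex. The function
$$G(x)=\phi(\rho+x)+\phi(\rho-x)-2\phi(\rho)$$
is nondecreasing in $|x|$, and $G(x)\asymp x^2$ for $|x|\le x_0$, with $x_0>0$ small and fixed.

Write $i=\rho N_0+l$. For $|l|\le x_0N_0$, Property 4 shows that the $i$th term is within a constant factor of $e^{-2N_0\phi(\rho)-N_0G(l/N_0)}$, and $N_0G(l/N_0)\asymp l^2/N_0$.

Property 4 and the monotonicity of $\lambda_i$ also give $\ln(1-\lambda_i)\le-N_0\phi(i/N_0)+o(N_0)$, uniformly over all $i$. So the terms with $|l|>x_0N_0$ are exponentially smaller than the central ones. Summing over $l$ proves both claims. ∎

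### A. Main theorems for an arbitrary ellipsoid

**Theorem 1.** *For every $M\ge2$,*
$$\min\Big(A_M,\frac2{\lambda_1}\Big)\le S_M\le A_M+\frac2M\Big(\frac1{\lambda_{M-1}}-\frac1{\lambda_1}\Big).$$
*For even $M$ there is a code of $M$ points at level $A_M$. Consequently (1) holds, and (2) holds for $S<2/\lambda_1$.*

*Proof.* *Lower bound.* Suppose that $S_M<S<2/\lambda_1$. Apply Lemma 2 to the code from Lemma 1, with
$$\eta=0,\qquad Q=\operatorname{diag}\Big(\frac2{S\lambda_i}-1\Big)_{i<M}.$$
This matrix is positive definite. Since $\bar d>0$, inequality (5) forces $\operatorname{tr}Q\le1$, which says that $S\ge A_M$. Let $S$ decrease to $S_M$.

*Upper bound.* Apply Lemma 3 with $q_i=1/\lambda_i$. Identify $\mathbf 1^\perp$ with the span of the first $M-1$ axes by means of the eigenvectors of $W$. The points $\sqrt2\,(e_j-\mathbf 1/M)$ are at mutual distance $2$, and have energies $2W_{jj}$. This gives both upper bounds.

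Finally, $A_M$ is twice the mean of $0,1/\lambda_1,\dots,1/\lambda_{M-1}$, so it increases with $M$ from $A_1=0$. For $S<2/\lambda_1$, the lower bound excludes every $M>M^*$, and the construction supplies every even $M\le M^*$. ∎

**Theorem 2.** *For every $M\ge2$,*
$$S_M\le2+\Sigma_M/\lambda_{\lceil M/2\rceil}.$$

*Proof.* For each pair $i<j$ with $i+j=M+1$, put
$$\alpha_i=\sqrt{\frac{2D_j}{D_i+D_j}},\qquad\alpha_j=\sqrt{\frac{2D_i}{D_i+D_j}},\qquad t_j=\alpha_j(1-\lambda_j),$$
and take the two points $\pm\alpha_ie_i+\alpha_je_j$. If $M$ is odd, also take $\sqrt2\,e_j$ for $j=(M+1)/2$, and put $t_j=(1-\lambda_j)/\sqrt2$.

All the points have norm $\sqrt2$. The two points of a pair are at distance $2\alpha_i\ge2$, and any other two are orthogonal. So all distances are at least $2$.

Translate every point by $-\sum_jt_je_j$, and let $\zeta=\sum_jt_j^2/\lambda_j$. A point of the pair $(i,j)$ then has energy
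$$\zeta+\frac{\alpha_i^2}{\lambda_i}+\frac{\alpha_j^2-2\alpha_jt_j}{\lambda_j}=\zeta+2+\alpha_i^2D_i-\alpha_j^2D_j=\zeta+2.$$
The unpaired point has the same energy.

The pair $(i,j)$ contributes
$$\alpha_i^2D_i(1-\lambda_j)\le2(1-\lambda_i)(1-\lambda_j)/\lambda_i$$
to $\zeta$, and the unpaired point contributes $(1-\lambda_j)^2/(2\lambda_j)$. Thus $\zeta\le\Sigma_M/\lambda_{\lceil M/2\rceil}$. ∎

### B. Main theorems for bandlimited signals

We first locate the threshold. Let
$$\tau_M=\sum_{i<M}D_i=1+\tfrac M2(A_M-2),$$
and fix $\gamma>0$. For $M\le(1-\gamma)N_0$, Property 4 gives $\tau_M\to0$, so $A_M<2$ for large $N_0$. For $M\ge(1+\gamma)N_0$, Property 2 and the Cauchy–Schwarz inequality give
$$A_M\ge\frac{2(M-1)^2}{MN_0}\ge2+2\gamma-o(1). \tag{17}$$

If $\tau_M>1$, then $D_M>1/M$, and so $\tau_{M'}>1+1/M'$ for all $M'>M$. Hence at most one $M$ has $2<A_M<2+2/M^2$.

**Theorem 3.** *Fix $\gamma>0$. As $N_0\to\infty$, uniformly over all $M\le(2-\gamma)N_0$ with $A_M\ge2+2/M^2$,*
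$$S_M-2=(1+o(1))\,\Sigma_M\asymp\sqrt{N_0}\,(1-\lambda_{\lceil M/2\rceil})^2.$$

*Proof.* The hypothesis forces $M\ge(1-o(1))N_0$. So Lemma 5 applies, and with Property 4 it gives the order of $\Sigma_M$.

*Upper bound.* This follows from Theorem 2, since $\lambda_{\lceil M/2\rceil}\to1$.

*Lower bound.* Put $\eta=S_M-2+\Sigma_M/M$ and $\theta=D_{\lceil M/2\rceil}$. By the upper bound, $\eta\le2\Sigma_M$ for large $N_0$. Both $\Sigma_M$ and $\theta$ are exponentially small, so Lemma 4 applies. Moreover $\sqrt\eta=O(N_0^{1/4}\theta)$.

Consider the indices $k=(M+1)/2-l$ with $N_0^{1/4}\le l\le N_0^{2/3}$. By Property 4 there is a constant $a>0$ such that, for large $N_0$,
$$D_k\le\theta,\qquad\theta\,e^{aN_0^{1/4}}\le D_{M+1-k}\le M^{-4}.$$
For these indices $\theta+M^9\sqrt\eta=o(D_{M+1-k})$, and therefore
$$\min(D_k,\theta)\,g_k\ge(1-o(1))(1-\lambda_k)(1-\lambda_{M+1-k}).$$
By Lemma 5 and symmetry, the products on the right sum to $(1/2-o(1))\Sigma_M$. Lemma 4 gives $\eta\ge(1-o(1))\Sigma_M$. ∎

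**Theorem 4.** *Let $S\ge2$ depend on $N_0$. Suppose that, as $N_0\to\infty$,*
$$N_0(S-2)\to0,\qquad-\frac{\ln(S-2)}{N_0}\to\beta\in[0,\infty].$$
*Then $M_{2\epsilon}/N_0\to R(\beta)$. In particular (4) holds.*

*Proof.* For fixed $r<1$ and large $N_0$, Theorem 1 supplies at least $rN_0$ codewords at a level below $2$. For fixed $r\in(1,2)$ and $M=\lfloor rN_0\rfloor$, inequality (17) and Theorem 3 give
$$S_M-2=e^{-2N_0\phi(r/2)+o(N_0)}.$$
Since $\phi$ is strictly decreasing, this proves the lower bound for every $\beta$, and the upper bound for $\beta>0$.

For $\beta=0$ it remains to exclude a code of $M=\lceil(2+3\gamma)N_0\rceil$ points, for each fixed $\gamma>0$. Suppose that one exists. Apply Lemmas 1 and 2 with $Q=\operatorname{diag}(D_i)_{i<M}$ and $\eta=S-2+N_0^{-2}=o(1/M)$. By (17), $\tau\ge2$ for large $N_0$. So (5) and (6) give $d_j=O(\sqrt\eta)$, and
$$\sum_j|x_j|^2=(2+o(1))M.$$

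Let $\Gamma$ be the Gram matrix of the code, and put $\Gamma'=\Gamma+\eta(MI-\mathbf 1\mathbf 1^T)$. This matrix is positive semidefinite. By (7) its off-diagonal entries are nonpositive. If $\tilde w$ is the vector of absolute values of the entries of $w$, then
$$w^T\Gamma w\le w^T\Gamma'w+\tilde w^T\Gamma'\tilde w\le2\sum_j\Gamma'_{jj}w_j^2=(4+o(1))|w|^2.$$
Thus each coordinate contributes at most $4+o(1)$ to $\sum_j|x_j|^2$.

For $i>(1+\gamma)N_0$, Property 2 gives $\lambda_i\le N_0/i$, so $D_i\ge\gamma$. Together these coordinates contribute at most $\sum_jd_j/\gamma=o(M)$. Hence $M\le(2+2\gamma+o(1))N_0$, a contradiction. ∎

## Appendix

### A. Comparison with earlier bounds

The bounds of [2] on the capacity per unit time are
$$\frac\Omega\pi\big(\log_2\sqrt S-1\big)\le\bar C_{2\epsilon}\le\frac\Omega\pi\log_2\big(1+\sqrt{S/2}\big).$$
At $S=2$ they allow any rate between $0$ and $\Omega/\pi$. The sharp asymptotic results on ellipsoids in [14]–[16] concern covering. They do not resolve the present regime, in which the entropy is linear in $N_0$ and the capacity is logarithmic.

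Rankin's theorem, applied to a circumscribed and an inscribed ball, gives
$$\frac{2(M-1)}{M\lambda_1}\le S_M\le\frac{2(M-1)}{M\lambda_{M-1}}.$$
At $S=2$ the lower bound yields only $M_{2\epsilon}\le1/(1-\lambda_1)$, which is exponentially large in $N_0$. Under the conditions of (1), the correct replacement for both eigenvalues is the harmonic mean of $\lambda_1,\dots,\lambda_{M-1}$.

Let $M=2K$. By the parallelogram law and Ky Fan's inequality, every congruent copy of the biorthogonal code has mean energy at least $2+\frac2K\sum_{i\le K}D_i$. Horn's theorem provides a copy in which all energies equal this value. By Property 4, its excess over $2$ has order $(1-\lambda_K)/N_0$ in the range of Theorem 3.

### B. Derivation of Property 4

Let $\mathsf K$ be the complete elliptic integral of the first kind, as a function of the modulus. Differentiating the definitions gives
$$\kappa'(b)=b\,\mathsf K(b),\qquad\phi'(\kappa(b))=-\pi\,\mathsf K(\sqrt{1-b^2})/\mathsf K(b).$$
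Since $\mathsf K$ has positive derivative on $(0,1)$, we get $\phi'<0$ and $\phi''>0$.

For the estimate we use the Liouville–Green method [17]. Let $b$ range over a compact subset of $(0,1)$; all constants below are uniform in $b$. Put $p=1-x^2$ and $q=\nu^2(b^2-x^2)$. Let $\psi$ be the solution of $(p\psi')'+q\psi=0$ on $[0,\infty)$ that is analytic at $1$, with $\psi(1)=1$. Define
$$t(x)=\int_0^x|q/p|^{1/2},\qquad g=|pq|^{1/4},\qquad y=g\psi,\qquad L=t(1)-t(b).$$
With dots denoting derivatives in $t$,
$$\ddot y=(\mp1+V)\,y,\qquad V=\ddot g/g.$$
The sign is minus for $x<b$ and $x>1$, and plus for $b<x<1$.

Let $r$ be the distance from $t$ to $\{t(b),t(1)\}$. The functions $t/\nu$ and $g/\sqrt\nu$ do not depend on $\nu$. Near $b$, near $1$ and at infinity, $g$ has differentiable expansions with leading powers $r^{1/6}$, $r^{1/2}$ and $r$. Hence $V=O(r^{-2})$.

Remove the two neighborhoods $r\le r_0$, with $r_0$ a large constant. On what remains, $|V|\le1/2$ and $\int|V|\,dt=O(1)$. We follow the amplitude $Y=(y^2+\dot y^2)^{1/2}$ through the different regions.

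*Near $x=1$.* Put $x=1+s/\nu^2$. As $\nu\to\infty$, the equation tends to $(2s\psi_s)_s+(1-b^2)\psi=0$. The power series of $\psi$ converges, locally uniformly with its derivatives, to that of $J_0(\sqrt{2(1-b^2)s})$. So $y$ tends to $\sqrt rJ_0(r)$ on the right and to $\sqrt rI_0(r)$ on the left. Thus $Y\asymp1$ at both ends of this neighborhood, and $y>0>\dot y$ at its left end.

*Between $b$ and $1$.* As $t$ decreases, both $y$ and $-\dot y$ stay positive, because $1+V>0$. Their sum $z$ satisfies $-\dot z=z+Vy$, with $0<y<z$. Therefore $Y\asymp z\asymp e^{t(1)-t}$.

*Near $x=b$.* Put $x=b+\nu^{-2/3}s$. The equation becomes a regular one with bounded coefficients on a bounded interval. At both ends, $Y\asymp\nu^{1/3}(|\psi|+|\psi_s|)$. Hence $Y\asymp e^L$ at both ends, and $\psi=O(\nu^{-1/3}e^L)$ between them.

*The oscillatory intervals.* Write $y=Y\sin\vartheta$ and $\dot y=Y\cos\vartheta$. Then $|\dot\vartheta-1|\le|V|$ and $|\dot Y|\le|V|Y$. So $Y\asymp e^L$ to the left of the neighborhood of $b$, and $Y\asymp1$ to the right of the neighborhood of $1$. The number of zeros of $\psi$ in $(0,1)$ is
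$$t(b)/\pi+O(1)=N_0\kappa(b)/2+O(1). \tag{18}$$

Now $\psi^2\le Y^2/g^2$ and $\int_0^\infty g^{-2}dx\asymp1/\nu$. The neighborhoods of $1$ and $b$ contribute $O(\nu^{-2})$ and $O(\nu^{-4/3}e^{2L})$ to $\int\psi^2$. Matching lower bounds come from $[2,3]$ and $[0,b/2]$, where the mean of $\sin^2\vartheta$ is bounded below. Thus
$$\int_1^\infty\psi^2\asymp\frac1\nu,\qquad\int_0^\infty\psi^2\asymp\frac{e^{2L}}\nu,\qquad2L=N_0\,\phi(\kappa(b)). \tag{19}$$

Finally, let $i/N_0$ lie in a compact subset of $(0,1)$. By Property 3, $\psi_i$ has $i/2+O(1)$ zeros in $(0,1)$. Apply Sturm's comparison theorem, using (18) for one fixed $b$ near $0$ and one near $1$. It shows that $\chi_i=\nu^2b_i^2$, with $b_i$ in a compact subset of $(0,1)$.

The solution analytic at $1$ is unique up to a factor, so (18) and (19) apply to $\psi_i$. The first gives $\kappa(b_i)=i/N_0+O(1/N_0)$. The second gives
$$1-\lambda_i=\frac{\int_1^\infty\psi_i^2}{\int_0^\infty\psi_i^2}\asymp e^{-N_0\phi(\kappa(b_i))}.$$
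Together they prove Property 4. ∎
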